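# Symmetry-Guided Sparsification of k-FWL GNNs: Full Expressivity Below $n^k$ on Graphs with Small Color Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Higher-order graph neural networks (GNNs) based on the $k$-FWL test store $n^k$ states and evaluate $n^{k+1}$ interactions per layer. Connectivity-guided sparsification lowers this cost for $k=2$, but it needs small separators. We give a lossless sparsification for every fixed $k\ge2$ that instead needs small color-refinement classes. Throughout, $\tilde O$ hides a factor polynomial in $\log n$ and in the largest class size $q$.

For a graph with $n$ nodes and $m$ edges, we compute a complete $k$-FWL invariant in deterministic time $\tilde O(m+n^{k-1/(k-1)})$. For constant $q$ and $k\ge3$, this is polynomially less than the number of $k$-tuples. The same number of interactions suffices for a sparsified test that is exactly as expressive as $k$-FWL. For a given pair of graphs, $\tilde O(n^{k-1})$ interactions suffice.

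We prove nearly matching lower bounds with $q\le 2^{k-1}$. For $k\ge3$, some pairs require $\Omega((n/\log n)^{k-1})$ interactions when interactions are selected by class. Under the 3-uniform hyperclique hypothesis, deciding equivalence for $k\ge39$ requires time $n^{k-O(k^{-1/3})}$.

## 1 Introduction

The $k$-dimensional Folklore Weisfeiler–Leman test ($k$-FWL) is the standard measure of expressivity for higher-order GNNs (Maron et al. 2019). It colors all $n^k$ node tuples, and each round examines $n^{k+1}$ interactions. The classical algorithm takes time $O(n^{k+1}\log n)$ (Immerman and Lander 1990).

Chen et al. (2026a) proposed deleting only those interactions that contribute nothing to expressivity. Their method, Co-Sparsify, confines the 3-node interactions of 2-FWL to biconnected components, and they leave higher orders to future work. A rule of this kind saves nothing on a highly connected graph. This leads to our question:

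**How much of $k$-FWL is redundant when there is no separator to exploit?**

We study it on graphs whose color-refinement classes are small. These include the graphs of Cai, Fürer, and Immerman (1992), which show that no fixed $k$ decides isomorphism.

Our key observation is that two $k$-ary tensors sharing $k-1$ classes can be contracted to a matrix. Consequently, once $k-1$ classes are fixed, a few representatives account for every choice of the last class. This saves a factor $n$ in storage. It also makes the $k$ tensors in an update constrain one another, so that few updates can produce anything new.

Our contributions are as follows.

- **An algorithm below $n^k$.** We compute a complete $k$-FWL invariant in time $\tilde O(m+n^{k-1/(k-1)})$ and represent the stable coloring in space $\tilde O(n^{k-1})$. For 3-FWL with constant $q$, the time exponent falls from $4$ to $2.5$ (Theorems 5 and 6).
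- **Lossless sparsification at every order.** The algorithm selects $\tilde O(m+n^{k-1/(k-1)})$ interactions that preserve the full power of $k$-FWL (Theorems 5 and 6).
- **A tight interaction count.** For $k\ge3$ and $q\le2^{k-1}$, separating a given pair by interactions selected by class takes $n^{k-1}$ interactions in the worst case, up to logarithmic factors (Theorems 6 and 8).
- **A nearly tight time exponent.** Under the hyperclique hypothesis, the optimal exponent for $k\ge39$ and $q\le2^{k-1}$ lies between $k-O(k^{-1/3})$ and $k-1/(k-1)$. In particular, it is not $k-1$ (Theorem 9).

## 2 Preliminaries

**Notation.** Graphs have $n\ge2$ nodes and $m$ edges, with node and edge labels of $O(\log n)$ bits. The order $k\ge2$ is fixed. Running times refer to a word RAM.

**Color Classes.** Color refinement splits the nodes into *classes* $F_1,\dots,F_N$. We set $q=\max_i|F_i|$, and $\tilde O$ hides a factor $(q\log n)^{c}$ with $c$ depending only on $k$.

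The *quotient* records the size and label of each class, and the number of edges of each label between any two classes. Berkholz, Bonsma, and Grohe (2017) compute the classes, with an isomorphism-invariant numbering, in time $O((n+m)\log n)$. A second application, to the quotient, gives a numbering that depends only on the quotient. We use this numbering.

**Sparsified $k$-FWL.** A *schedule* $\mathcal S$ is a family of sets of at most $k+1$ classes, closed under subsets. A $k$-tuple $v$ is *active* if its classes form a set in $\mathcal S$. An interaction $(v,t)$ is *retained* if the classes of $v$ and $t$ together do.

The initial color of an active tuple records its classes, equalities, labels and edges. The update is
$$\chi_{r+1}(v)=\Big(\chi_r(v),\ \{\!\{(\chi_r(v[t/1]),\dots,\chi_r(v[t/k])) : (v,t)\text{ retained}\}\!\}\Big),$$
where $v[t/a]$ replaces entry $a$ by $t$. Tuples have the same *stable color* if they agree in every round. The color of a node $u$ is that of $(u,\dots,u)$. A GNN with injective aggregation and enough layers realizes this test.

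**Expressive Power.** Retaining every interaction gives dense $k$-FWL. We write $G\equiv_kH$ if its color histograms agree. This holds if and only if the graphs share a stable color, and if and only if Duplicator wins the bijective $(k+1)$-pebble game (Cai, Fürer, and Immerman 1992; Hella 1996). Equivalent graphs have the same quotient.

**Problem Setup.** We seek small schedules that preserve $\equiv_k$, and fast algorithms that find them.

## 3 Related Work

**Efficient higher-order GNNs.** Morris, Rattan, and Mutzel (2020) aggregate only over neighbors. Chen et al. (2026a) sparsify 2-FWL at cut nodes. Chen et al. (2026b) also use separation pairs, and prove equivalence with dense 2-FWL on graphs of treewidth at most two. Otachi and Schweitzer (2014) restricted the test to a family of node sets in order to obtain isomorphism algorithms.

**Complexity of $k$-FWL.** OpenAI (2026) gave an $n^{\Omega(k)}$ time lower bound. For $k\ge3$, Curticapean et al. (2026) exclude time $O(n^{k-1-\varepsilon})$ on multitape Turing machines, and show that $\Omega(n^{k-1})$ rounds may be needed. They point out that deciding equivalence need not require writing down all $n^k$ colors.

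Our hard instances borrow their addresses, checksums, masks and counter. We add a layer that combines $k$ address computations in one update, and this takes the exponent above $k-1$.

**Algebraic methods.** Chains of matrix algebras bound the number of rounds (Lichter, Ponomarenko, and Schweitzer 2019; Grohe, Lichter, and Neuen 2023; Döring and Neuen 2026). We maintain such a chain implicitly, using ideas from union by rank and congruence closure (Downey, Sethi, and Tarjan 1980). Our count of updates adapts the degree splitting used for triangles and joins (Chiba and Nishizeki 1985; Ngo et al. 2018).

**Position of this work.** Fuhlbrück, Köbler, and Verbitsky (2021) study which graphs with small classes the test identifies. We study the cost of the test itself. We know of no published algorithm on these graphs with exponent below $k$, and no published lower bound on them with exponent above $k-1$.

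## 4 Method

We compute the vector space spanned by the stable color indicators without listing its tuples. The operations performed then define the schedule. Detailed proofs are in Appendix A.

### 4.1 Symmetry-Guided Sparsification Principle

The algorithm runs on one graph, or *jointly* on two graphs with the same quotient. In a joint run, corresponding classes are united, which doubles $q$. All variables of a tensor or sum then range over the same graph, so matrices are block diagonal.

A *tensor* is a rational-valued function on a product of at most $k$ classes. The inputs are the identity matrices $e_i$ of the classes, the all-ones blocks, and the blocks of the indicator matrices of edge labels. We use three *operations*:

- linear combinations;
- entrywise functions;
- contractions, which multiply tensors in at most $k+1$ variables and sum out enough variables that at most $k$ remain.

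We write $X\cdot_lT$ for the matrix $X$ acting on coordinate $l$ of $T$.

The algorithm branches only on the quotient and on *inspections*. An inspection returns the multiset of entries of a tensor, with multiplicities halved in a joint run. This suffices for all the linear algebra below. Dependencies are read from Gram matrices. The pseudoinverse and range projection of a symmetric matrix are polynomials in it, found from its minimal polynomial.

**Lemma 1 (Operations Respect Colors).** *Give each of two graphs a schedule. Consider an operation whose classes form a set in both schedules. If its arguments are functions of the stable color, the same functions on both graphs, then so is its result. Shorter tuples are padded by repeating an entry.*

For a matrix algebra $\mathcal A$, write $\mathcal A_{ij}=e_i\mathcal Ae_j$.

**Lemma 2 (Implicit Matrix Algebra).** *One can maintain a growing matrix algebra $\mathcal A$, closed under transposition and initially spanned by the $e_i$. Inserting a block $X\notin\mathcal A$ enlarges $\mathcal A$ to contain $X$, and other insertions change nothing. The state consists of* roots *$p$, each with a home class $h(p)$, and* links. *A link of class $i$ with root $p$ is a matrix in $\mathcal A_{i,h(p)}$. The following hold.*

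1. *Each class has at most $q^3$ current links.*
2. *$\mathcal A_{ij}$ is spanned by the products $LM^\top$, where $L$ and $M$ are current links of $i$ and $j$ with the same root.*
3. *The links of a class are replaced (the class is* refreshed*) only $\tilde O(1)$ times.*

*An insertion takes time $\tilde O(1)$, plus $\tilde O(1)$ per refresh. Entries have $\tilde O(1)$ bits.*

*Proof sketch.* A root represents a two-sided ideal. When a root is replaced, either the commutant of its ideal shrinks or its union-by-rank level rises. Neither can happen often. ∎

A *panel* is a matrix whose rows are indexed by one class, its *row class*. A *span list* stores panels $K_1,\dots,K_s$ with a common column set $\Omega$. To *offer* a panel $K$, insert $KK^\top$ and all $KK_r^\top$ into $\mathcal A$. Then append $K$ if it enlarges the sum of the stored row spaces.

**Lemma 3 (Few Representatives).** *A span list has at most $|\Omega|$ panels. Every panel ever offered equals $\sum_rX_rK_r$ for some blocks $X_r\in\mathcal A$.*

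*Proof.* Each appended panel raises a dimension bounded by $|\Omega|$. Let $M$ stack the panels stored just after $K$ is offered. Then
$$K=KM^\top(MM^\top)^+M.$$
The blocks of $KM^\top$ and $MM^\top$ lie in $\mathcal A$. So do those of $(MM^\top)^+$, which is a polynomial in $MM^\top$. ∎

The test for appending also needs only products of panels. The rows of $K$ lie in the row space of $M$ exactly when $KK^\top=KM^\top(MM^\top)^+MK^\top$.

### 4.2 Sparsified Neighborhood Construction

**Contexts.** A *context* $c$ is a tuple of $k-1$ classes. It has a span list whose panels are $k$-ary tensors, with the last coordinate as row index. If the stored panels $K_r$ have row classes $i_r$, put
$$\mathcal M(c,i)=\sum_r\mathcal A_{i,i_r}K_r,\qquad \mathcal M=\bigoplus_{c,i}\mathcal M(c,i).$$
To *add* a $k$-ary tensor, offer the indicator of each of its nonzero values to its context. Afterwards the tensor lies in $\mathcal M$.

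Let $R(c)$ contain the roots of all past and present links of the classes $i_r$. Then $|R(c)|=\tilde O(1)$.

**Keys.** A *port* is a tuple $(L_1,\dots,L_s)$ of links of one class, where $s\in\{2,k-1\}$. Its *key* is the tuple of their roots. Its panel is
$$K(u;y_1,\dots,y_s)=\prod_aL_a(u,y_a).$$
For two ports with the same key, $KK'^\top$ is the entrywise product of the matrices $L_aL_a'^\top$. Each key $P$ has a span list, and $\operatorname{Rep}(P)$ denotes its set of row classes.

When a key $(p_1,\dots,p_{k-1})$ first occurs, we *file* it under one pair $(j,p_j)$. We choose the pair with the fewest keys so far, breaking ties by $j$.

**Selected updates.** Let $T_1,\dots,T_k$ be tensors, where $T_a$ uses all of $x_0,\dots,x_k$ except $x_a$. Their *update product* is $\sum_{x_0}\prod_aT_a$. We select class tuples $(i_0,\dots,i_k)$ for these variables by running through all of the following choices.

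- (S1) Choose $j\in\{1,\dots,k-1\}$ and the classes $i_l$ for $l\notin\{j,k\}$.
- (S2) Choose $p\in R((i_l)_{l\notin\{j,k\}})$, a key $P$ filed under $(j,p)$, and $i_k\in\operatorname{Rep}(P)$.
- (S3) For each $a\in\{1,\dots,k\}\setminus\{j\}$, choose $p'_a\in R((i_l)_{l\notin\{a,j\}})$. Then choose $i_j\in\operatorname{Rep}((p'_a)_a)$.

**Tasks.** The algorithm processes the following tasks from a queue.

1. Insert every nonzero edge-label block and the all-ones blocks on $F_i\times F_1$. For every $i$, add the tensor $[v_1=v_2]$ on $F_i\times F_i\times F_1^{k-2}$.
2. For each class, initially and after every refresh, offer each port of its current links to the list of its key.
3. For each panel $K$ stored in a context, add all its coordinate permutations. Also add $L\cdot_lK$ and $L^\top\cdot_lK$ for every $l<k$ and every link $L$ ever created, whenever the shapes fit.
4. For each context $c$, all $p,p'\in R(c)$ and each $i\in\operatorname{Rep}(p,p')$, add the entrywise products of pairs of basis tensors of $\mathcal M(c,i)$.
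5. For each selected class tuple, add all update products of basis tensors of $\mathcal M$ on those classes.

A task of type 4 or 5 that reads $\mathcal M(c,i)$ is repeated when the list of $c$ grows, or when $i$ or one of the row classes of that list is refreshed. When the queue is empty, the algorithm inspects a basis of $\mathcal M(i,\dots,i)$ for every $i$.

The *transcript* of $G$ consists of its quotient and all inspection results. The schedule $\mathcal S(G)$ consists of the class sets of all inputs and operations used, together with their subsets.

### 4.3 Expressive Power Study

**Lemma 4 (Closure).** *At termination, $\mathcal M$ is exactly the space of functions of the dense stable color.*

*Proof sketch.* Factor the tensors at one variable through links. By Lemma 3, the resulting port can be replaced by representatives of its key. One replacement moves an entrywise product to a tuple in task 4. Two replacements move an update product to a selected tuple. ∎

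**Theorem 5 (Full Expressivity).** *For all graphs $G$ and $H$, the following are equivalent.*

1. *$G\equiv_kH$.*
2. *$G$ and $H$ have the same transcript.*
3. *The sparsified test gives the same histogram on $G$ with $\mathcal S(G)$ as on $H$ with $\mathcal S(H)$.*

*If the quotients agree, one may instead use $\mathcal S(G)$ on both graphs in item 3.*

In particular, $\mathcal S(G)$ is isomorphism invariant, so the sparsified GNN is equivariant.

### 4.4 Computational Efficiency

**Theorem 6 (Cost).** *Fix $k\ge2$.*

1. *The transcript and $\mathcal S(G)$ can be computed deterministically in time $\tilde O(m+n^{k-1/(k-1)})$. The number of retained interactions obeys the same bound.*
2. *The run leaves a structure of size $\tilde O(n^{k-1})$ that names the stable color of any $k$-tuple in time $\tilde O(1)$.*
3. *Any two graphs with the same quotient have a common schedule with $\tilde O(n^{k-1})$ interactions that partitions their nodes exactly as dense $k$-FWL does. In particular, it separates them if they are inequivalent.*

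*Proof sketch.* There are $\tilde O(n)$ keys, and only $\tilde O(n^{1-1/(k-1)})$ are filed under any one pair. Step (S1) has $O(n^{k-1})$ choices, and every other choice has $\tilde O(1)$ options. ∎

The algorithm also combines with the block decomposition used by Co-Sparsify.

**Corollary 7 (Blockwise Cost).** *Let $B$ range over the blocks of $G$, including bridges and isolated nodes. Let $n_B,m_B,q_B$ be the parameters of $B$ alone. A complete $k$-FWL invariant can be computed in time*
$$\sum_B\big(m_B+n_B^{k-1/(k-1)}\big)(q_B\log n)^{O_k(1)}.$$

## 5 Lower Bounds

**Theorem 8 (Interactions).** *For every $k\ge3$ there are arbitrarily large graphs $G\not\equiv_kH$ with the same quotient, $q\le2^{k-1}$ and $m=O(n)$, such that every common schedule separating them retains $\Omega((n/\log n)^{k-1})$ interactions.*

The *3-uniform hyperclique hypothesis* states that for all $\ell\ge4$ and $\varepsilon>0$, no $O(\nu^{\ell-\varepsilon})$-time algorithm detects an $\ell$-clique in a 3-uniform hypergraph on $\nu$ vertices (Lincoln, Vassilevska Williams, and Williams 2018).

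**Theorem 9 (Time).** *Assume this hypothesis. Let $b\ge3$ be prime and $k\ge b^3+b^2+b$. For no $\varepsilon>0$ can $\equiv_k$ be decided in time $O(n^{k-1/(b-1)-\varepsilon})$, even when $q\le2^{k-1}$ and $m=O(n)$.*

For $k\ge39$, Bertrand's postulate provides such a prime $b=\Theta(k^{1/3})$. Both theorems use the following construction.

**Join systems.** A join system has *arms* $0,\dots,k$ and *tables* $1,\dots,k$. Table $j$ uses the arms $l\ne j$.

- Table $j$ has a set $S_j$ of bit positions. A *word* is a vector in $\mathbb F_2^{S_j}$. An *address* is a tuple $(a_l)_{l\ne j}$ of words with sum zero.
- Table $j$ has a simple graph of *locations*, including a start and an end. A *state* is a location together with an address.
- Each edge $vw$ has an orientation, an address $d$ as its *shift*, and a set of admitted words for each arm. It joins the states $(v,a)$ and $(w,a+d)$ if every $a_l$ is admitted. A state is *reachable* if an undirected path connects it to a state at the start.
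- The start is the tip of a pendant *initial path* of $k+2$ edges, which admit all words and have shift zero. The end has distance at least $k+2$ from the start.
- There is a set $S$ of shared positions, each lying in at least two of $S_1,\dots,S_k$. Arm $l$ has a set of *choices* $x\in\mathbb F_2^S$, which vanish on $S\cap S_l$ if $l\ge1$. The word $x|_j$ agrees with $x$ on $S\cap S_j$ and is zero elsewhere.

A *solution* consists of one choice $x_l$ per arm such that $(\mathrm{end}_j,(x_l|_j)_{l\ne j})$ is a reachable state for every $j$.

**Graphs.** We take two copies $f\in\{0,1\}$ of the following equations over $\mathbb F_2$. The copies share only the variables $\omega_1,\dots,\omega_k$. Each table has its own variables $y$, $r$ and $\rho_j$, and $\mathbf 1_s$ denotes a unit vector.

| Type | Equation | One for each |
|---|---|---|
| seed | $\sum_ly_l(\mathrm{start},0)=0$ | table |
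| step | $y_l(\mathrm{start},a)+y_l(\mathrm{start},a+\mathbf 1_s)=\rho_j(s)$ | table $j$, arm, word $a$, and $s$ with $a(s)=1$ |
| mask | $\sum_lr_l(vw)=0$ | edge |
| transition | $y_l(v,a)+y_l(w,a+d_l)=r_l(vw)$ | edge, arm, and admitted word $a$ |
| choice | $\sum_{j\ne l}y_l(\mathrm{end}_j,x\vert_j)=\omega_l$ | arm $l$ and choice $x$ |

Here $\omega_0$ is a constant. It equals $0$ in $G$ and $f$ in $H$.

Following Cai, Fürer, and Immerman, each variable becomes two nodes, one per value. Each equation becomes one node per satisfying assignment, adjacent to the values it assigns. Nodes are labeled by their variable or equation. This partition is stable under color refinement, and the quotients agree. Moreover, $q\le2^{k-1}$ and $m=O(n)$.

A set of classes *covers* a state $(v,a)$ if, in one copy, every variable $y_l(v,a_l)$ occurs in one of its classes.

**Lemma 10 (Join Simulation).** *Let $k\ge3$.*

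1. *If the system has a solution, then $G\not\equiv_kH$.*
2. *Given a schedule $\mathcal S$, delete all states outside the initial paths that no set of $\mathcal S$ covers. If no solution remains, then $\mathcal S$ does not separate $G$ and $H$.*

*In particular, $G\equiv_kH$ exactly when the system has no solution.*

## 6 Limitations, Future Work, and Conclusions

**Limitations.** The power of $q$ is large, and we report no experiments. There is no gain on an unlabeled biconnected regular graph, where $q=n$. Our guarantees concern stable colors rather than a fixed depth. The lower bounds concern $k$-FWL and its sparsifications, not stronger tests: for constant $q$, isomorphism itself takes polynomial time (Furst, Hopcroft, and Luks 1980).

**Future Work.** The best saving from the exponent $k$ is at least $1/(k-1)$ and, conditionally, $O(k^{-1/3})$. Its exact value is open. It is also open whether one schedule with $\tilde O(m+n^{k-1})$ interactions can separate a graph from all inequivalent graphs with its quotient.

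**Conclusions.** With constant class size, every order $k\ge3$ can be evaluated exactly in less time than it takes to list the tuples. For a given pair, about $n^{k-1}$ interactions matter. Under the hyperclique hypothesis and for large $k$, deciding equivalence costs almost a factor $n$ more.

## Appendix A: Proofs of Lemmas and Theorems

### Detailed Proof of Lemma 1

By induction on rounds, equality of colors survives a common permutation of coordinates.

Suppose $v$ and $v'$ have the same stable color. Then there is a bijection $t\mapsto t'$ between their retained interactions such that $v[t/a]$ and $v'[t'/a]$ have the same stable color for all $a$. It preserves classes. It also sends $v_b$ to $v'_b$, because colors record equalities. Hence equality of colors survives any common reindexing, including repetitions.

In a contraction over $(v,t)$, each factor omits a variable. Its value is therefore determined by the color of $v$ or of some $v[t/a]$. The bijection shows that the sums over $t$ agree. Further variables are summed one at a time. The other two operations are immediate. ∎

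### Detailed Proof of Lemma 2

Products of spaces denote linear spans, and all projections are orthogonal.

For a projection $\pi\in\mathcal A$, define its *support* to be the projection onto the sum of the column spaces of $\mathcal A\pi$. This space is invariant under $\mathcal A=\mathcal A^\top$, so the support commutes with $\mathcal A$. The support also lies in $\mathcal A\pi\mathcal A$. Indeed, it is a polynomial without constant term in $\sum_BB\pi B^\top$, where $B$ runs over a basis of $\mathcal A$.

**Invariant.** Each root $p$ has a nonzero projection $\pi_p\in\mathcal A_{h(p),h(p)}$ and an integer *level*. The supports $z_p$ of these projections are pairwise orthogonal and sum to $I$. The links of class $i$ with root $p$ form a basis of $e_i\mathcal A\pi_p$. Initially the projections and links are the $e_i$, at level zero.

Class $i$ has links with root $p$ exactly when $e_iz_p\ne0$. This holds for at most $q$ roots, which gives item 1. Item 2 follows from $\mathcal A=\sum_p\mathcal A\pi_p\mathcal A$.

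**Insertion.** Let $X\notin\mathcal A$ be a block on $F_i\times F_j$. Let $P$ be the set of roots of the links of $i$ and $j$, and put $\pi=\sum_{p\in P}\pi_p$. Let $U$ be the union of $F_i$, $F_j$ and the home classes of $P$, so that $|U|=O(q^2)$.

Compute the smallest space $\mathcal C$ of $U\times U$ matrices that contains $X$ and the blocks of $\mathcal A$ on $U$, and is closed under transposition, products and entrywise products. It has a basis of 0/1 blocks with disjoint sets of ones. Put
$$\mathcal A'=\mathcal A+\mathcal A\pi\mathcal C\pi\mathcal A.$$
This is an algebra because $\pi\mathcal A\pi\subseteq\mathcal C$. It contains $X$ because $e_i,e_j\in\mathcal A\pi\mathcal A$. Moreover,
$$\pi\mathcal A'\pi=\pi\mathcal C\pi,\qquad \mathcal A'\pi=\mathcal A\pi\mathcal C\pi. \tag{1}$$
The support of $\pi$ is unchanged, as are the supports and link spaces of roots outside $P$.

For $p\in P$, let $z'_p$ and $c_p$ be the supports of $\pi_p$ in $\mathcal A'$ and $\mathcal C$. By (1), $z'_p\pi=c_p\pi$. For nonempty $Q\subseteq P$, put
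$$z_Q=\prod_{p\in Q}z'_p\prod_{p\in P\setminus Q}(I-z'_p),$$
and define $c_Q$ likewise. Then $z_Q\ne0$ exactly when $c_Q\pi\ne0$. There are at most $|U|$ such sets $Q$, and successive splitting finds them.

Each such $Q$ gives a root. Choose a *leader* $p\in Q$ of maximum level, and set
$$\pi_Q=z_Q\pi_p=c_Q\pi_p.$$
This projection has support $z_Q$. It inherits the leader's home and level, and the level rises by one if the maximum is tied.

The leader *survives*, keeping its name, if $\pi_Q=\pi_p$ and $\pi_p\mathcal C\pi_p=\pi_p\mathcal A\pi_p$. All other roots of $P$ *die*.

Refresh every class that has a link with a dying root. By (1), its new links with root $Q$ can be chosen among the products $LB\pi_Q$. Here $L$ is an old link with root in $P$, and $B$ is a basis block of $\mathcal C$. For every other class, (1) shows that the link spaces are unchanged.

**Number of refreshes.** Let $\mathcal A^c$ be the commutant of $\mathcal A$, and put $\delta(p)=\dim\mathcal A^cz_p\ge1$. Initially $\delta(p)\le q^2$.

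The map $Y\mapsto Yz_p$ from $(\mathcal A')^cz'_p$ to $\mathcal A^cz_p$ is injective, since $Y\pi_p=0$ implies $Y\mathcal A'\pi_p=0$. Hence
$$\sum_{Q\ni p}\delta(Q)\le\delta(p). \tag{2}$$
Suppose equality holds. Then every element of $\mathcal A^c$ agrees on the range of $\pi_p$ with an element of $(\mathcal A')^c$, so it commutes with $\pi_p\mathcal A'\pi_p$. The algebra $\mathcal A$ is semisimple, being closed under transposition. The double commutant theorem therefore gives $\pi_p\mathcal A'\pi_p\subseteq\mathcal A$.

We have $2^{\mathrm{level}(Q)}\le\sum_{p\in Q}2^{\mathrm{level}(p)}$. Together with (2), this shows that $\sum_p\delta(p)2^{\mathrm{level}(p)}$ never increases. Levels are therefore at most $\lambda=\lceil\log_2(Nq^2)\rceil$.

Put $w(p)=\delta(p)+\lambda-\mathrm{level}(p)$. Then $w(Q)\le w(p)$ whenever $p\in Q$. If $p$ dies, the inequality is strict for every such $Q$, because one of three cases applies:

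- $p$ lies in several sets $Q$, so $\delta$ drops by (2).
- $\pi_p\mathcal A\pi_p$ grows, so (2) is strict.
- $p$ lies in one set $Q$ and is not its leader, so the level rises.

Each $z_Q$ commutes with $e_i$ and with every old $z_p$, and $z_Qz_p=0$ unless $p\in Q$. Thus the nonnegative integer
$$\sum_p\operatorname{rank}(e_iz_p)\,w(p)$$
never increases, and it drops whenever class $i$ is refreshed. Its initial value is at most $q(q^2+\lambda)$. This proves item 3.

**Bit lengths.** Let $B$ be a basis block of $\mathcal C$ with $s\le q^2$ ones. At these positions, $c_Q$ has the value $\operatorname{tr}(c_QB^\top)/s$. The numerator is the trace of an integer matrix on an invariant subspace. It is a rational algebraic integer, hence an integer.

So $\Delta c_Q$ is integral for $\Delta=(q^2)!$. A projection inherited through successive leaders shrinks at most $q$ times, so $\Delta^q\pi_p$ is always integral. Each refresh therefore adds only $q^{O(1)}$ bits to the entries of a link. All other work is linear algebra in dimension $q^{O(1)}$. ∎

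### Detailed Proof of Lemma 4

By Lemma 1, every tensor of $\mathcal M$ is a function of the dense stable color. We prove the converse.

**Symmetry.** By definition, $\mathcal M$ is closed under $\mathcal A$ acting on the last coordinate. Links and their transposes generate $\mathcal A$, and actions on different coordinates commute. Task 3 therefore gives closure under $\mathcal A$ on every coordinate, and then closure under permutations.

By task 1, $\mathcal A$ contains all edge-label blocks and all all-ones blocks. Acting with these on the equality tensors shows that $\mathcal M$ contains the constants and all atomic relations.

**Moving one variable.** Consider a tensor of $\mathcal M$ with a variable $x$ in class $i$, and let $c$ list its other classes. By symmetry and Lemma 2, it is a linear combination of tensors $L\cdot_xT'$. Here $T'\in\mathcal M$, and $L$ is a current link of $i$ with root in $R(c)$.

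Now let $s\in\{2,k-1\}$ tensors $L_a\cdot_xT'_a$ share the variable $x$. Their port has been offered. Applying Lemma 3 to its panel gives
$$\prod_a(L_a\cdot_xT'_a)=\sum_rX_r\cdot_x\prod_a(L_a^{(r)}\cdot_xT'_a), \tag{3}$$
where $X_r\in\mathcal A$ and $(L_a^{(r)})_a$ runs over the stored ports of the same key. Old links remain in $\mathcal A$, so every factor on the right lies in $\mathcal M$.

**Entrywise products.** Apply (3) to the last variable of two tensors in $\mathcal M(c,i)$. Each product on the right is handled by task 4. Hence $\mathcal M$ is closed under entrywise products.

**Update products.** Consider an update product on arbitrary classes. The variable $x_k$ occurs in $T_1,\dots,T_{k-1}$. By multilinearity, assume that each of these factors through one link, with root $p_a\in R((i_l)_{l\notin\{a,k\}})$.

The key $(p_1,\dots,p_{k-1})$ is filed under some $(j,p_j)$. The matrices $X_r$ in (3) commute with multiplication by $T_k$ and with summation over $x_0$. It therefore suffices to treat class tuples that satisfy (S1) and (S2).

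Next apply (3) at $x_j$, which occurs in the $k-1$ factors $T_a$ with $a\ne j$. This changes only $i_j$, which plays no part in (S1) or (S2). The new class satisfies (S3), so task 5 handles the resulting products.

**Conclusion.** Closure under entrywise products puts the indicators of initial colors in $\mathcal M$. It also puts in $\mathcal M$ the indicator of each value of any tensor of $\mathcal M$. Each multiplicity in a $k$-FWL round is a sum of update products of earlier color indicators. By induction, $\mathcal M$ contains all color indicators. ∎

### Detailed Proof of Theorem 5

**(1) implies (2).** The quotients agree. As long as the inspections agree, the two runs perform the same operations. By Lemma 1, corresponding tensors are the same function of the dense color. Equal histograms then give equal results at the next inspection.

**(2) implies (1).** The joint run receives the same inspection results as each separate run. Its tensors are therefore the pairs of corresponding tensors of those runs.

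By the final inspections, every tensor in the joint space $\mathcal M(1,\dots,1)$ has the same sum on $G$ as on $H$. By Lemma 4, this space contains the indicator of the color of a node of $G$ in class 1. That color also occurs in $H$, so $G\equiv_kH$.

**(1) implies (3).** Equal transcripts give equal schedules. By induction on rounds, the sparse color is a function of the dense color.

**(3) implies (2).** Each schedule contains all classes and all adjacent pairs of classes, so the histograms determine the quotients. While the runs agree, each operation belongs to both schedules. By Lemma 1, the next inspections agree as well.

The last two arguments also apply when the quotients agree and $\mathcal S(G)$ is used on both graphs. ∎

### Detailed Proof of Theorem 6

**Item 1.** By Lemma 2, the run creates $\tilde O(n)$ links and ports. Let $\kappa=\tilde O(n)$ be the number of filed keys, and put $\tau=\lceil\kappa^{(k-2)/(k-1)}\rceil$.

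Call a pair $(j,p)$ *full* once it holds $\tau$ keys. At most $\kappa/\tau$ pairs become full. A key is filed under a full pair only if all its $k-1$ pairs are full. So a pair holds at most
$$\tau+(\kappa/\tau)^{k-2}\le2\tau$$
keys.

The numbers of tasks of types 1 to 5 are therefore
$$O(m+n),\quad\tilde O(n),\quad\tilde O(n^{k-1}),\quad\tilde O(n^{k-1}),\quad\tilde O(n^{k-1}\tau).$$
For type 3, note that a link fixes one class of the context.

The tasks are generated by nested loops over lists that only grow. Register each partial loop assignment with the list it reads, and resume it when that list grows. The overhead is proportional to the final number of partial assignments, which obeys the same bounds.

By Lemmas 2 and 3, each task is repeated $\tilde O(1)$ times, and the repetitions are triggered in the same way. Context panels are 0/1 tensors and links have $\tilde O(1)$ bits, so an execution takes time $\tilde O(1)$ apart from refreshes. Refreshes cost $\tilde O(n)$ in total. Finally, each operation contributes $O(q^{k+1})$ interactions.

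**Item 2.** Keep the current links and the context lists. Given a tuple, compute a fixed basis of $\mathcal M$ on its classes. Return the classes and the values of this basis at the tuple. By Lemma 4, these data name its color.

**Item 3.** Run the algorithm jointly. Call an execution *productive* if it enlarges $\mathcal A$ or a context list. Every enlargement of $\mathcal A$ causes a refresh, so there are $\tilde O(n^{k-1})$ productive executions.

Schedule only their operations, the refreshes, and the computation of the final bases. Every tensor these operations read is an input or is produced by a scheduled operation. By Lemmas 1 and 4, the sparse node colors determine the dense node colors. The converse holds for every common schedule. Inequivalent graphs share no dense node color, so they are separated. ∎

### Detailed Proof of Corollary 7

For $k\ge2$, graphs are equivalent exactly when their components can be paired into equivalent components. So let $G$ be connected.

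If $G$ has a cut node, form $G^-$ by deleting the non-cut nodes of all leaf blocks. Append to the label of each remaining node $c$ the multiset of equivalence classes of its leaf blocks. Within these blocks, $c$ carries a special root label. We claim that $G\equiv_kH$ if and only if $G^-\equiv_kH^-$.

Suppose $G^-\equiv_kH^-$. Duplicator treats a pebble in a leaf block as a pebble on its root in $G^-$. For each matched pair of roots, she pairs equivalent leaf blocks and plays their games separately. The combined bijections preserve labels, equality and adjacency.

Conversely, suppose $G\equiv_kH$. For $k\ge2$, winning positions map cut nodes to cut nodes (Kiefer, Ponomarenko, and Schweitzer 2019). Three pebbles can trace paths that avoid cut nodes. Winning positions therefore preserve the components left after deleting all cut nodes, and their adjacent cut nodes. The interiors of leaf blocks are the components with exactly one adjacent cut node.

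Let $x\mapsto x'$ be winning, with $x$ and $x'$ interior to leaf blocks $B$ and $B'$. While an interior node is pebbled, Duplicator's bijections map $B$ onto $B'$ and root to root. When none is pebbled, she reuses her bijection for $x\mapsto x'$. So the rooted blocks are equivalent.

Equivalent blocks have equal size. Counting interior nodes thus shows that winning positions preserve the new labels, and the strategy restricts to $G^-$ and $H^-$. This proves the claim.

Repeat the deletion until one block or node remains. Apply Theorem 6 once to each block; the new labels only refine its classes. In each round, sort the new labels, output the sorted list, and replace the labels by their ranks. These lists and the last transcript form the invariant. ∎

### Detailed Proof of Lemma 10

**Item 1.** Spoiler pebbles only all-zero nodes of $G$, so Duplicator's replies assign values to variables. With a spare pebble, he can move a pebble between a variable and an equation containing it. Duplicator must preserve the value.

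We claim that he wins if the $k$ variables of a reachable state are pebbled with odd sum.

To follow an edge, he moves all $k$ pebbles to its transitions. If the values $r_l$ have odd sum, he moves to these variables and pebbles the mask equation. Otherwise he moves to the next state, which again has odd sum.

At the start, he clears one bit position $s$ at a time. He moves to the step equations in the even number of arms with $a_l(s)=1$. They must agree on $\rho_j(s)$, since he can pebble that variable. So the sum stays odd. At address zero, he pebbles the seed equation and wins.

Now he pebbles $\omega_1,\dots,\omega_k$ and picks the copy $f\ne\sum_{l\ge1}\omega_l$. He moves to the choice equations of the solution in that copy, and places the last pebble on the choice equation of arm 0. Summing these equations shows that some table $j$ has odd sum at its end. He lifts the pebble in arm $j$ and applies the claim.

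**Item 2.** Reachability now refers to the states left after the deletion. From here on, the two copies of a table count as different tables.

*Assignments.* Take parameters $\beta_{v,l}$, $\rho_j$ and $\omega_l$, and set
$$y_l(v,a)=\beta_{v,l}+\langle\rho_j,a\rangle,\qquad r_l(vw)=\beta_{v,l}+\beta_{w,l}+\langle\rho_j,d_l\rangle.$$
Let $Z$ be the affine space of parameters that satisfy, in each copy of the system for $H$,
$$\sum_{j:\,s\in S_j}\rho_j(s)=0\quad(s\in S),\qquad \sum_{j\ne l}\beta_{\mathrm{end}_j,l}=\omega_l\quad(0\le l\le k). \tag{4}$$
Every point of $Z$ satisfies all step, transition and choice equations. For a set $U$ of locations, put $p_U=\sum_{v\in U}\sum_l\beta_{v,l}$. The seed and mask equations become $p_{\{\mathrm{start}\}}=0$ and $p_{\{v,w\}}=0$.

*Requirements.* For a set $X$ of classes, let $\operatorname{var}(X)$ be the variables occurring in them. The *requirements* of $X$ are the following sets of locations:

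- a *pin* $\{v\}$, if $v$ is a start or $X$ covers a reachable state at $v$;
- an *edge* $\{v,w\}$, if $\operatorname{var}(X)$ contains every $r_l(vw)$.

A point of $Z$ is *good* for $X$ if $p_U=0$ for every requirement $U$. It then satisfies the equations in $X$ and is good for every subset of $X$. A good point for the empty set exists: set one end parameter of arm 0 in copy 1 to one, and everything else to zero.

Every class other than a seed, a mask or a variable $\rho_j(s)$ belongs to one arm. Call a requirement *spread* if it is neither a start nor the edge of a mask in $X$. A spread requirement needs a class of $X$ in each of the $k$ arms of its table.

**Extension claim.** *Let $Y\subseteq X\in\mathcal S$, with $|Y|\le k$ and $|X\setminus Y|\le1$. Every point good for $Y$ agrees on $\operatorname{var}(Y)$ with a point good for $X$.*

Sums of sets below are symmetric differences. Let $U$ be a sum of requirements of $X$ such that $\operatorname{var}(Y)$ determines $p_U$ on $Z$. By linear duality, it suffices to show that $U$ is a sum of requirements of $Y$.

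As a linear form in the parameters, $p_U$ is the sum of a set $W\subseteq\operatorname{var}(Y)$ and of linear parts of equations (4). Let $\epsilon_{f,l}$ be the coefficient of the equation for copy $f$ and arm $l$.

*Step 1: an arm $l$ with no class in $Y$.* Compare the coefficients of $\beta_{\cdot,l}$ in a table of copy $f$ that uses arm $l$. Only seeds and masks of $Y$ contribute through $W$. The part of $U$ in this table is therefore $\epsilon_{f,l}\{\mathrm{end}\}$ plus a sum of requirements of $Y$.

Suppose $\epsilon_{f,l}=1$. In every such table, $\{\mathrm{end}\}$ is then a sum of requirements of $X$, so required edges connect the end to a pin. The start is more than $|X|$ edges away, so the table has a spread requirement.

Spread requirements cannot occur in both copies, because that needs $2k>k+1$ classes. For $l\ge1$, the coefficient of $\omega_l$ gives $\epsilon_{0,l}=\epsilon_{1,l}$, so both vanish.

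For $l=0$, all $k$ tables of copy $f$ would have spread requirements. Then $X$ has one class in each arm, and each class meets at least two tables. They are therefore choice equations covering reachable states at all ends. This is a solution, contrary to assumption.

Hence $\epsilon_{0,l}=\epsilon_{1,l}=0$, and the assertion holds in every table that uses arm $l$.

*Step 2: the remaining case.* Step 1 finishes the proof if $Y$ misses arm 0 or misses two arms. Otherwise $Y$ consists of one class in each arm except some $j\ge1$. The same comparison then shows that $U$ lies in the copies of table $j$.

Suppose $\epsilon_{f,l}=1$ for some $l\ne j$. The class in arm $l$ must supply the end variables of copy $f$ for the other tables that use this arm. Since $k\ge3$, there is such a table, and so $\epsilon_{1-f,l}=0$. If $l\ge1$, the class must also supply $\omega_l$. In either case it is a choice equation. Adding this equation to $W$ makes $\epsilon_{f,l}=0$. We may thus assume that every $\epsilon_{f,l}$ vanishes.

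We may also assume that $W$ uses at most one variable of each transition. There is nothing to prove if $U$ is empty or a single start. Otherwise, comparing coefficients shows that each arm contributes exactly one variable. There are two possibilities.

- $U=\{v,w\}$ and the variables are the $r_l(vw)$. Then $U$ is a requirement of $Y$.
- $U=\{v\}$, where $v$ is not a start, and the variables are $y_l(v,a_l)$.

In the second case, every shared position lies in another table. The first equations in (4) therefore have coefficient zero. The coefficient of $\rho_j$ now gives $\sum_la_l=0$, so $Y$ covers the state $(v,a)$.

*Step 3: this state is reachable.* Required edges of $X$ connect $v$ to a pin $\{u\}$. In at least $k-1$ arms of the table, the only class of $X$ is the one containing $y_l(v,a_l)$. Thus the table has at most one spread edge, and at most one edge that comes from a mask.

If $u$ is a start, then $v$ lies on the initial path and we are done. Otherwise $X$ covers a reachable state $(u,a')$.

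If $u=v$, then $a'$ and $a$ agree in $k-1$ arms. Both have sum zero, so they are equal.

If $u\ne v$, the classes in those $k-1$ arms are transitions of the edge $vu$, and $a'=a+d$. It remains to find the transition in the last arm. If that arm has one class, the same reasoning applies. If it has two, then $X$ contains no mask, so $vu$ is the spread edge. The three variables $y_l(v,a_l)$, $y_l(u,a'_l)$ and $r_l(vu)$ then lie in two classes. One class contains two of them and is the required transition.

So $(v,a)$ is adjacent to $(u,a')$. It is covered, hence not deleted, and is therefore reachable. Thus $\{v\}$ is a requirement of $Y$, which proves the claim.

*Equal histograms.* Let $u$ be an active tuple of $G$ with class set $Y$. Repeated extension gives a point $z$ good for $Y$. For any such $z$, adding its values to the assignments in $u$ gives a tuple $u+z$ of $H$ with the same initial color.

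For each class $c$ with $Y\cup\{c\}\in\mathcal S$, the claim supplies an extension $z'$. The bijection $t\mapsto t+z'$ on $c$ matches the interactions of $u$ with those of $u+z$. By induction, $u$ and $u+z$ have the same color in every round. Translation is a bijection on each active product of classes, so the histograms agree. ∎

### Detailed Proof of Theorem 8

Take $S=\emptyset$, so that each arm has a single choice. Tables $2,\dots,k$ have no bit positions and consist of their initial paths. Table 1 has $\sigma$ positions. Identify its addresses with integers of $(k-1)\sigma$ bits, using the last word as a checksum.

After the initial path of table 1, an edge admitting only address zero leads to a location $v$. For each bit $i$, attach a triangle at $v$. Its first edge admits the integers whose lowest zero bit is $i$, and its shift increments them. This condition is a conjunction of conditions on single arms. The other two edges admit everything and have shift zero. Finally, an edge from $v$ to the end admits only the largest integer and shifts it to zero.

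The system has a solution, so $G\not\equiv_kH$. Every path from the start to $(\mathrm{end},0)$ visits all $2^{(k-1)\sigma}$ states at $v$. By Lemma 10, a separating schedule covers each of them. A set of $k+1$ classes covers $O(1)$ of these states, and $n=\Theta(\sigma2^\sigma)$. The bound follows. ∎

### Detailed Proof of Theorem 9

Pad the hypergraph so that its vertex set is $\mathbb F_2^\sigma$, with $\nu=2^\sigma$.

The space $\mathbb F_b^3$ has $b^3+b^2+b$ affine planes, and any three points lie in one of them. Choose planes $\Pi_0,\dots,\Pi_k$ so that $\Pi_1,\dots,\Pi_k$ include them all. Put $S=\mathbb F_b^3\times[\sigma]$ and $S_j=\Pi_j\times[\sigma]$.

The choices of arm $l$ are all maps $x_l:\mathbb F_b^3\to\mathbb F_2^\sigma$ that vanish on $\Pi_l$. There are $\nu^D$ of them, where $D=b^3-b^2$.

Consider the pairs $(l,t)$ with $t\notin\Pi_l$. For every point $t$, reserve one such pair as a checksum, and call the others *slots*. The number of slots is
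$$\ell=(k+1)D-b^3=\Big(k-\frac1{b-1}\Big)D.$$
Assignments of vertices to the slots correspond bijectively to tuples of choices with $\sum_lx_l=0$. These are exactly the tuples that give an address in every table.

For each triple of slots, choose a table $j$ whose plane contains their points. None of the three slots belongs to arm $j$. Append a stage to this table, in series with its earlier stages. The stage consists of parallel two-edge paths, one for each ordered hyperedge. Each path has shift zero and admits exactly the words that agree with its hyperedge on the three slots.

An address crosses the stage exactly when these slots contain a hyperedge. The system therefore has a solution exactly when the hypergraph has an $\ell$-clique.

The tables contribute $O(\nu^{b^2+3})$ nodes, and $b^2+3\le D$. Thus $n,m=O(\nu^D)$, and the graphs can be built in near-linear time. By Lemma 10, deciding $\equiv_k$ in time $O(n^{k-1/(b-1)-\varepsilon})$, where we may assume $\varepsilon<1$, would detect $\ell$-cliques in time $O(\nu^{\ell-\varepsilon D})$. This contradicts the hypothesis. ∎
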